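\documentclass[runningheads,envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\BB}{\mathfrak{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Sol}{\mathsf{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\ddiv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\lsc}{lsc}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On the Integral Representation of Benamou-Brenier Functionals and of Optimal Liftings of Any Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Benamou-Brenier Functionals and Optimal Liftings}
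\institute{}
\maketitle

\begin{abstract}
Vogt, Haase, Bednarski and Lellmann represented a generalized Benamou-Brenier functional as an integral and used it to lift non-convex energies to measure-valued maps. We extend the representation to arbitrary nonnegative integrands. We then show that an integral of the same type represents the supremum of all convex, lower semicontinuous and subadditive liftings. At second order, this requires two continuity equations coupled by a semidefinite constraint, and the result is strictly tighter than the existing models. From third order on, only the barycenter is constrained. For an unbounded range, the largest lifting of order at least two is constant, which answers a question of Lavenant.
\end{abstract}

\section{Motivation and Introduction}

Functional lifting replaces a non-convex energy
\begin{equation}\label{eq:F}
F(u,A):=\int_A f(x,u(x),Lu(x))\dd x,\qquad u:\Omega\to\Gamma\subset\R^s,\quad A\subset\Omega\subset\R^d,
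\end{equation}
by a convex functional of maps $\mu:\Omega\to\mathcal P(\Gamma)$. Here $L$ is a linear differential operator with values in $\R^m$. Vogt, Haase, Bednarski and Lellmann~\cite{vhbl} build such functionals from the \emph{generalized Benamou-Brenier functional}. For a locally compact set $V\subset\R^n$ and $f:V\times\R^m\to[0,\infty]$, it is defined on finite measures $\nu\in\cM(V,\R^{m+1})$ by
\begin{gather*}
\BB_f(\nu):=\sup\{\langle\nu,\phi\rangle:\phi\in\cK_f\},\\
\cK_f:=\{(\phi^\xi,\phi^\lambda)\in C_0(V,\R^m\times\R): f^*(t,\phi^\xi(t))+\phi^\lambda(t)\le0\ \ \forall t\in V\}.
\end{gather*}
Their main theorem assumes that $f$ is lower semicontinuous and convex in its last argument, and that $f(\cdot,0)$ is locally bounded. It states that
\begin{equation}\label{eq:old}
\BB_f(\nu)=\int_V h_0\Big(t,\frac{\mathrm d\nu}{\mathrm d|\nu|}(t)\Big)\,|\nu|(\mathrm dt),
\end{equation}
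where $h_0(t,\cdot)$ is the perspective function of $f(t,\cdot)$. Liftings for $L\in\{\nabla,\nabla^2,\Delta\}$ are then obtained by minimizing $\BB_f(E,\mu)$ over the solutions $E$ of a continuity equation.

This leaves two questions. First, what replaces \eqref{eq:old} when the assumptions on $f$ fail? Second, \eqref{eq:old} evaluates the supremum of one particular family of lower bounds for the energy, and the continuity equation is chosen by hand. Does the supremum of \emph{all} liftings have an integral representation, and with which constraint? We answer both questions.

\subsection{Related Work}

\subsubsection{Integral Representation}
Formulas of the type \eqref{eq:old} go back to Rockafellar~\cite{rock} and to Bouchitt\'e and Valadier~\cite{bv}. The latter also give a representation in which the integrand is defined implicitly, as an essential supremum over the test fields. Perkki\"o~\cite{perk} showed that inner semicontinuity of the pointwise constraint sets is necessary and sufficient for \eqref{eq:old}. Brown~\cite{brown} showed that a convex-valued mapping into a finite-dimensional space is made inner semicontinuous by finitely many inner limits, provided that its values stay nonempty. See~\cite{jlo} for the related Glaeser refinements.

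\subsubsection{Functional Lifting}
First-order liftings descend from the scalar construction of~\cite{pock} and from Brenier's Dirichlet energy of measure-valued maps~\cite{brenier}. A recent dual formulation is studied in~\cite{bsl}. Their minima can lie below those of the original problem~\cite{krz,klv}. Second-order liftings were proposed in~\cite{ll,vl,vhbl}. For curves, liftings to path space appear as Wasserstein splines~\cite{bgv,ccg}.

The closest work is that of Lavenant~\cite{lav}. For energies $\int W(\nabla u)$ with range $\R^s$, and under conditions on the convex function $W$, he characterizes the first-order lifting as the convex, lower semicontinuous and subadditive envelope of the energy~\cite[Theorem~5.10]{lav}. In his introduction he asks for this envelope when the energy is a convex function of $\nabla^2u$, and notes that the optimality of the existing second-order liftings is unclear. We take from him the notion of optimality and the idea of comparing with superpositions of graphs on small sets.

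We also use Moser's construction of flows with prescribed densities~\cite{moser}. Our semidefinite constraint is the usual positivity of a moment matrix. It is analogous to the nonnegativity of the Reynolds stress for subsolutions of the Euler equations~\cite{dls}.

\subsection{Contribution}

Theorem~\ref{thm:rep} gives an explicit form of \eqref{eq:old} for every $f\ge0$. The correct integrand results from $m+1$ alternating lower semicontinuous and convex envelopes of $h_0$. The formula combines the ideas of Brown and Perkki\"o. We show that $m+1$ is sharp even when local boundedness is the only assumption of~\cite{vhbl} that is dropped.

Our main result is Theorem~\ref{thm:main}. For a compact convex range, it represents the largest lifting as a constrained minimum of this integral. At first order it is a version of Lavenant's theorem in which the integrand may depend on $(x,u)$. The cases of order two and higher are, to our knowledge, new. They include the Hessian and the Laplacian, and they need no upper growth condition on $f$.

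As a consequence, neither second-order model of~\cite{vhbl} is optimal, and the loss can be arbitrarily large (Proposition~\ref{prop:gap}). Theorem~\ref{thm:collapse} answers Lavenant's question for the range $\R^s$ for which it was posed.

\section{A Framework for Optimal Liftings}

\subsection{Preliminaries and Notation}

Let $\Omega\subset\R^d$ be bounded and open. The letters $A,A'$ denote nonempty open subsets of $\Omega$. Until Section~\ref{sec:unbounded}, the range $\Gamma\subset\R^s$ is compact and convex with nonempty interior, and we translate it so that $0\in\inte\Gamma$. We write $U:=\Omega\times\Gamma$, $t=(x,z)$ and $\pi(x,z):=x$. The open ball of radius $r$ about the origin is $B_r$.

The set $\cY:=L^\infty_w(\Omega,\mathcal P(\Gamma))$ is identified with the measures $\mu=\mu_x(\mathrm dz)\dd x$ on $U$. It carries the narrow topology, in which it is compact and metrizable. The graph measure $\delta_u\in\cY$ is $x\mapsto\delta_{u(x)}$, and $\bar\mu(x):=\int z\,\mu_x(\mathrm dz)$ is the barycenter. Measures on $A\times\Gamma$ are extended by zero, and equations between them hold in the sense of distributions on $A\times\R^s$. We abbreviate integrals as in \eqref{eq:old} by $\int h(t,\mathrm d\nu)$.

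\subsection{Integral Representation for Arbitrary Integrands}

Let $f:V\times\R^m\to[0,\infty]$ be any function. The set
\[
Q_0(t):=\{(\xi,\lambda)\in\R^m\times\R: f^*(t,\xi)+\lambda\le0\}
\]
consists of the coefficients of the affine minorants of $f(t,\cdot)$. It is closed and convex and contains $0$. Let $h_0(t,\cdot)$ be its support function. If $f(t,\cdot)$ is convex, lower semicontinuous and finite at $0$, this is the perspective function: $h_0(t,\xi,\lambda)$ equals $\lambda f(t,\xi/\lambda)$ for $\lambda>0$, the recession function $f^\infty(t,\xi)$ for $\lambda=0$, and $+\infty$ for $\lambda<0$.

\begin{definition}
The \emph{refined perspective functions} of $f$ are
\[
h_{j+1}(t,\cdot):=\big((\lsc h_j)(t,\cdot)\big)^{**},\qquad j\ge0,
\]
where $\lsc$ denotes the lower semicontinuous envelope on $V\times\R^{m+1}$.
\end{definition}

\begin{theorem}\label{thm:rep}
Let $V\subset\R^n$ be locally compact and let $f:V\times\R^m\to[0,\infty]$ be arbitrary. Then $h_{m+1}$ is lower semicontinuous and
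\begin{equation}\label{eq:rep}
\BB_f(\nu)=\int_V h_{m+1}(t,\mathrm d\nu)\qquad\text{for all }\nu\in\cM(V,\R^{m+1}).
\end{equation}
For every $m\ge1$ there is a finite, lower semicontinuous $f\ge0$, convex in its last argument, for which \eqref{eq:rep} fails with each of $h_0,\dots,h_m$ in place of $h_{m+1}$.
\end{theorem}

Under the assumptions of~\cite{vhbl}, it is shown there that $h_0$ is lower semicontinuous. All $h_j$ then coincide, and \eqref{eq:rep} reduces to \eqref{eq:old}.

\subsection{Proof of Theorem~\ref{thm:rep}}

Let $Q_0$ be a mapping with closed convex values on a metric space. Its \emph{derived mappings} are
\[
Q_{j+1}(t):=\{y:\dist(y,Q_j(t_i))\to0\text{ for every sequence }t_i\to t\}.
\]
Constant sequences are allowed, so these closed convex sets decrease with $j$. All $Q_j$ have the same continuous selections on any open set. The equality $Q_{j+1}=Q_j$ means that $Q_j$ is inner semicontinuous. The following lemma is due to Brown~\cite{brown}; we include a short proof.

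\begin{lemma}\label{lem:brown}
If $Q_0$ takes its values in $\R^r$ and $Q_r(t)\ne\emptyset$ for all $t$, then $Q_{r+1}=Q_r$.
\end{lemma}
\begin{proof}
We use induction on $r$, the case $r=0$ being trivial. Let $y\in Q_r(t)$ and $\eps>0$. On an open neighborhood $O$ of $t$, the values of $Q_{r-1}$ meet $y+B_\eps$. It suffices to show that $\dist(y,Q_r(t'))\le4\eps$ for $t'\in O$.

Take $y'\in Q_r(t')$. We may assume that $|y'-y|>4\eps$. On an open neighborhood $O'\subset O$ of $t'$, the values of $Q_{r-1}$ also meet $y'+B_\eps$. Let $\Pi$ be the hyperplane that crosses the segment $[y,y']$ orthogonally at distance $2\eps$ from $y$. It separates the two balls and has distance at least $\eps$ from both.

Let $j\le r-1$, $t''\in O'$ and $w\in Q_j(t'')\setminus\Pi$. Join $w$ to a point $b\in Q_j(t'')$ of the ball on the other side of $\Pi$. The segment meets $Q_j(t'')\cap\Pi$ within distance $|w-b|\dist(w,\Pi)/\eps$ of $w$. Hence the derived mapping of $Q_j\cap\Pi$ on $O'$ is $Q_{j+1}\cap\Pi$.

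Since $Q_{r-1}\cap\Pi$ has nonempty values on $O'$, the induction hypothesis in $\Pi$ gives $Q_r(t')\cap\Pi=Q_{r-1}(t')\cap\Pi$. The latter set contains a point of the convex hull of the two balls, and this point is within $3\eps$ of $y$.\qed
\end{proof}

\subsubsection{The Formula}
We claim that $h_j(t,\cdot)$ is the support function of $Q_j(t)$. If this holds for $j$, then $\dist(y,Q_j(t'))=\max_{|w|\le1}\{\langle y,w\rangle-h_j(t',w)\}$. By compactness of the unit ball,
\[
\limsup_{t'\to t}\dist(y,Q_j(t'))=\max_{|w|\le1}\{\langle y,w\rangle-(\lsc h_j)(t,w)\},
\]
where $t'=t$ is allowed. So $Q_{j+1}(t)$ is the set of linear minorants of the nonnegative, positively homogeneous function $(\lsc h_j)(t,\cdot)$. This proves the claim for $j+1$.

As $0\in Q_j(t)$, Lemma~\ref{lem:brown} gives $Q_{m+2}=Q_{m+1}$. Thus $h_{m+1}=h_{m+2}\le\lsc h_{m+1}$, and $h_{m+1}$ is lower semicontinuous. Now let $Q$ be an inner semicontinuous convex-valued mapping into a Euclidean space, defined on a $\sigma$-compact, locally compact Hausdorff space and admitting a $C_0$-selection. By~\cite[Theorem~1]{perk}, the supremum of $\langle\nu,\phi\rangle$ over its $C_0$-selections is $\int h(t,\mathrm d\nu)$, where $h(t,\cdot)$ is the support function of $Q(t)$. The $C_0$-selections of $Q_{m+1}$ form the set $\cK_f$, so \eqref{eq:rep} follows.

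\subsubsection{Sharpness}
Let $V=[0,1]^{m+1}$. The \emph{depth} of $t\in V$ is the largest $l\in\{0,\dots,m+1\}$ with $t_1,\dots,t_l>0$. Points near $t$ have at least the same depth. In $\R^m\times\R$, put
\[
y_i(t):=(t_1,\dots,t_i,0,\dots,0;\,1)\quad(0\le i\le m),\qquad y_{m+1}(t):=(0;\,1/t_{m+1}).
\]
For $t$ of depth $l$, let
\[
S(t):=\{0,y_l(t)\}\cup\{y_i(t):0\le i\le l-2\},\qquad f(t,\xi):=\max_{y\in S(t)}\langle y,(\xi,1)\rangle.
\]
Then $Q_0(t)=\operatorname{conv}S(t)+\{0\}\times(-\infty,0]$.

The function $f$ is continuous on the open set of points of depth $m+1$. Let $t$ have depth $l\le m$ and let $t'$ be near $t$. Every index used in $S(t)$ is used in $S(t')$, except that $l$ is replaced by $l+1$ if $t'$ has depth $l+1$. As such points $t'$ tend to $t$, we have $y_{l+1}(t')\to y_l(t)$ if $l<m$, and $1/t'_{m+1}\to\infty$ if $l=m$. Hence $f$ is lower semicontinuous.

Next, $y_l(t)\in Q_j(t)$ whenever $t$ has depth $l\le m-j$. This is clear for $j=0$. Assume it for $j$, let $l\le m-j-1$, and let $t'$ be near $t$. If $t'$ has depth $l$ or $l+1$, then $Q_j(t')$ contains $y_l(t')$ or $y_{l+1}(t')$, respectively. Otherwise it contains $y_l(t')$, because $y_l$ is a continuous selection on the open set of points of depth at least $l+2$. These vectors tend to $y_l(t)$, which completes the induction. In particular, $h_j(0,(0;1))\ge1$ for $j\le m$.

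On the other hand, let $\phi\in\cK_f$ and $V_l:=(0,1]^l\times\{0\}^{m+1-l}$. We have $\phi^\xi_m=0$ on $V_{m+1}$. Suppose that $\phi^\xi_l=0$ on $V_{l+1}$ for some $1\le l\le m$. By continuity this also holds on $V_l$. There $y_l$ is the only element of $S$ with a nonzero $l$-th coordinate, so it has weight zero in $\phi$. For $l\ge2$ we get $\phi^\xi_{l-1}=0$ on $V_l$, and for $l=1$ we get $\phi^\lambda\le0$ on $V_1$. Thus $\phi^\lambda(0)\le0$. For $\nu=(0;1)\delta_0$ it follows that $\BB_f(\nu)=0$, whereas $\int h_j(t,\mathrm d\nu)\ge1$ for $j\le m$.\qed

\subsection{Integral Representation of the Largest Lifting}

We consider three classes of operators and denote the order by $k$.
\begin{description}
\item[(L1)] $k=1$ and $Lu=\nabla u$.
\item[(L2)] $k=2$ and $Lu=(a^1:\nabla^2u,\dots,a^N:\nabla^2u)$, applied to each component of $u$. Here $a^1=I,a^2,\dots,a^N$ are linearly independent symmetric $d\times d$ matrices. The case $N=1$ is the Laplacian, and $N=d(d+1)/2$ is the Hessian in suitable coordinates.
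\item[(L3)] $k\ge3$ and $Lu=\mathbb L\nabla^ku$, where $\mathbb L$ is any linear map from the symmetric $\R^s$-valued $k$-tensors onto $\R^m$.
\end{description}

We call $f:U\times\R^m\to[0,\infty)$ \emph{regular} if it is convex in $\xi$ and
\begin{equation}\label{eq:serrin}
f(t,\xi)\le f(t',\xi)+\omega(|t-t'|)\,(1+f(t',\xi))\qquad\text{for all }t,t',\xi,
\end{equation}
where $\omega\ge0$ is finite and nondecreasing with $\omega(0+)=0$. This is a condition of Serrin type~\cite{serrin}. It implies that $f$ is continuous and that $f_0:=\sup f(\cdot,0)$ is finite. It holds for $f=\rho(t)+\eta(\xi)$ with any uniformly continuous $\rho\ge0$ and any finite convex $\eta\ge0$. An integrand is \emph{coercive} if $f(t,\xi)\ge c|\xi|-C$ for some $c,C>0$.

\begin{definition}\label{def:sub}
A \emph{sublifting} for a regular integrand $f$ is a function $\cG(\mu,A)\in[0,\infty]$ of $\mu\in\cY$ and open $A\subset\Omega$ such that
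\begin{description}
\item[(G1)] $\cG(\cdot,A)$ is convex and lower semicontinuous,
\item[(G2)] $\cG(\mu,\bigcup_iA_i)\le\sum_i\cG(\mu,A_i)$ for finite or countable families of open sets,
\item[(G3)] $\cG(\delta_u,A)\le F(u,A)$ for all measurable $u:\Omega\to\Gamma$ that are smooth on $A$.
\end{description}
The supremum of all subliftings is denoted by $\cT_f$.
\end{definition}

Clearly $\cT_f$ is itself a sublifting. Property (G2) holds for every finitely subadditive functional that is increasing and inner regular in $A$. We do not need to impose these further properties.

\begin{definition}\label{def:E}
The set $\cE_L(\mu,A)$ consists of the finite measures $E\in\cM(A\times\Gamma,\R^m)$ with the following property. In case \textup{(L1)}, $J=E$ solves
\begin{equation}\label{eq:ce1}
\partial_{x_i}\mu+\ddiv_zJ_i=0,\qquad i=1,\dots,d.
\end{equation}
In case \textup{(L2)}, there are locally finite measures $J=(J_i)$ and $H=(H_{ij})$ on $A\times\Gamma$, with blocks in $\R^s$ and $\R^{s\times s}$, that satisfy \eqref{eq:ce1} and
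\begin{gather}
-a^l:\nabla_x^2\mu-\ddiv_zE_l+\ddiv_z^2\sum\nolimits_{i,j}a^l_{ij}H_{ij}=0,\qquad l=1,\dots,N,\label{eq:ce2}\\
M:=\begin{pmatrix}\mu&J^\top\\J&H\end{pmatrix}\ \text{ is symmetric and positive semidefinite.}\label{eq:psd}
\end{gather}
In case \textup{(L3)}, the only requirement is
\begin{equation}\label{eq:bary}
L\bar\mu=\pi_\#E\qquad\text{in }A.
\end{equation}
\end{definition}

Testing with functions that are linear in $z$ shows that \eqref{eq:bary} holds in the first two cases as well. Equations \eqref{eq:ce1} and \eqref{eq:ce2} are those of~\cite{vhbl}, where they belong to separate models. The new feature is their coupling through \eqref{eq:psd}. We set
\begin{equation}\label{eq:cF}
\cF_f(\mu,A):=\inf_{E\in\cE_L(\mu,A)}\int_{A\times\Gamma}h_{m+1}\big(t,\mathrm d(E,\mu)\big),
\end{equation}
with $\inf\emptyset=\infty$. By Theorem~\ref{thm:rep}, the integral is $\BB_f(E,\mu)$ for $V=A\times\Gamma$. For regular $f$ we have $h_{m+1}=h_0$.

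\begin{theorem}\label{thm:main}
Let $L$ be as in \textup{(L1)}, \textup{(L2)} or \textup{(L3)}.
\begin{enumerate}
\item[(a)] If $f$ is regular, then every sublifting satisfies $\cG\le\cF_f$.
\item[(b)] If $f$ is regular and coercive, then $\cT_f=\cF_f$. This functional is increasing and inner regular in $A$.
\item[(c)] If $f:U\times\R^m\to[0,\infty]$ is coercive and otherwise arbitrary, then
\[
\sup\{\cT_g(\mu,\Omega):g\le f,\ g\text{ regular}\}=\cF_f(\mu,\Omega)\qquad\text{for all }\mu\in\cY.
\]
\end{enumerate}
In \textup{(b)} and \textup{(c)}, the infimum \eqref{eq:cF} is attained whenever it is finite.
\end{theorem}

Part (c) parallels the definition of $\BB_f$. There, one takes the continuous affine minorants of $f$ and one linear functional for each. Here, one takes all regular minorants and all their subliftings.

\subsection{Proof of Theorem~\ref{thm:main}}

Most of the work lies in part (a). Fix a regular $f$ and a sublifting $\cG$. We start with two consequences of Definition~\ref{def:sub}.

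\begin{lemma}\label{lem:super}
Let $u:A\to\Gamma$ be a jointly measurable random smooth map such that $u(x)$ has law $\mu_x$ for $x\in A$. Then $\cG(\mu,A)\le\Ex F(u,A)$.
\end{lemma}
\begin{proof}
Every probability kernel into $\Gamma$ is the image of a uniform random variable under a jointly measurable map~\cite[Lemma~3.22]{kall}. So we can extend $u$ to $\Omega$ with $u(x)\sim\mu_x$ everywhere. Let $u_i$ be independent copies of $u$. By the law of large numbers, almost surely $\frac1n\sum_{i\le n}\delta_{u_i}\to\mu$ and $\frac1n\sum_{i\le n}F(u_i,A)\to\Ex F(u,A)$. Now apply (G1) and (G3).\qed
\end{proof}

\begin{lemma}\label{lem:cover}
Let $\Lambda$ be a finite nonnegative Borel measure on $A$. Suppose that each point of $A$ has an open neighborhood $O\subset A$ with $\cG(\mu,A')\le\Lambda(\overline{A'})$ for all $A'\Subset O$. Then $\cG(\mu,A)\le\Lambda(A)$.
\end{lemma}
\begin{proof}
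Cover $A$ by countably many open balls $D_i$ with $\Lambda(\partial D_i)=0$, each compactly contained in such a neighborhood $O_i$. The compact sets $C_i:=\overline{D_i}\setminus\bigcup_{j<i}D_j$ cover $A$ and overlap only in $\Lambda$-null sets. Choose open sets with $C_i\subset A_i\Subset O_i$ and $\Lambda(\overline{A_i})\le\Lambda(C_i)+2^{-i}\eps$, and apply (G2).\qed
\end{proof}

We need a right inverse of the divergence~\cite{bog,cm}. For a bounded, open and convex set $D\subset\R^s$, Bogovski\u{\i}'s operator is a linear map
\[
\Sol:\Big\{g\in C_c^\infty(D):\int g=0\Big\}\to C_c^\infty(D,\R^s)\qquad\text{with}\quad\ddiv\Sol g=g.
\]
It maps the functions supported in a fixed compact subset of $D$ to functions supported in another fixed compact subset, continuously in the $C^\infty$ topology. In particular, it preserves smooth dependence on parameters and commutes with derivatives in them.

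\subsubsection{Reduction to a Single Point}
Let $P:\R^d\to\R^s$ be a random polynomial of degree at most $k$ with bounded coefficients. We say that $P$ \emph{osculates} $\mu$ at $x_0$ if
\[
\Ex\,\psi(P(x))=\int\psi\dd\mu_x+O(|x-x_0|^{k+1})\qquad\text{for every }\psi\in C^\infty(\R^s).
\]
Note that $LP$ does not depend on $x$. The next result shows that this condition at one point at a time suffices to bound a sublifting.

\begin{proposition}\label{prop:local}
Let $\mu_x=p(x,z)\dd z$ for $x\in A$, where $p$ is smooth and vanishes for $z$ outside a compact set $K\subset\inte\Gamma$. Let $e\ge0$ be bounded and continuous on $A$, and assume that
\begin{equation}\label{eq:osc}
\inf\big\{\Ex f(x_0,P(x_0),LP):P\text{ osculates }\mu\text{ at }x_0\big\}\le e(x_0)
\end{equation}
for every $x_0\in A$. Then $\cG(\mu,A)\le\int_Ae\dd x$.
\end{proposition}
\begin{proof}
Take $\eps\in(0,1)$ with $K+\overline{B_{2\eps}}\subset\inte\Gamma$. Let $\kappa\in C_c^\infty(B_\eps)$ be a probability density and let $\gamma$ be the uniform distribution on $\Gamma$. Put $\mu^\eps_x:=(1-\eps)\kappa*\mu_x+\eps\gamma$ for $x\in A$ and $\mu_x^\eps:=\mu_x$ otherwise.

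Fix $x_0\in A$ and an osculating $P$ with $\Ex f(x_0,P(x_0),LP)<e(x_0)+\eps$. Since $P(x_0)$ has law $\mu_{x_0}$, we have $P(x)\in K+B_\eps$ for $x$ near $x_0$. For such $x$, the function
\[
r(x,z):=\frac{(1-\eps)|\Gamma|}{\eps}\Big((\kappa*\mu_x)(z)-\Ex\,\kappa(z-P(x))\Big)
\]
is smooth, has zero integral in $z$, and vanishes for $z\notin K+\overline{B_{2\eps}}$. By osculation, its $x$-derivatives of orders $0,\dots,k$ vanish at $x_0$. We restrict $x$ further so that $|r|\le1/2$. If $Y$ has density $\kappa$ and is independent of $P$, then
\begin{equation}\label{eq:split}
\mu_x^\eps=(1-\eps)\operatorname{law}(P(x)+Y)+\eps\,(1+r(x,\cdot))\,\gamma.
\end{equation}

We represent the last term by Moser's method. With $\Sol$ taken on $\inte\Gamma$, let $\Phi_x$ be the time-one flow in $z$ of the field $b_\tau:=-\Sol r/(1+\tau r)$, $\tau\in[0,1]$. This field is smooth and compactly supported in $\inte\Gamma$, and
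\[
\partial_\tau(1+\tau r)+\ddiv_z\big((1+\tau r)b_\tau\big)=0.
\]
Hence $\Phi_x$ maps $\Gamma$ to itself and pushes $\gamma$ forward to $(1+r(x,\cdot))\gamma$. Moreover, $\Phi_x(z)$ is smooth in $(x,z)$ and equals $z+O(|x-x_0|^{k+1})$. Its $x$-derivatives of order $k$ therefore vanish at $x_0$.

Let $u(x):=P(x)+Y$ with probability $1-\eps$, and $u(x):=\Phi_x(Z)$ with $Z\sim\gamma$ otherwise. By \eqref{eq:split}, $u(x)$ has law $\mu^\eps_x$ for all $x$ near $x_0$. The function $x\mapsto\Ex f(x,u(x),Lu(x))$ is continuous. By \eqref{eq:serrin}, at $x_0$ it is strictly less than
\[
e_\eps:=e+\eps+\omega(\eps)(1+e+\eps)+\eps f_0,
\]
and so the same is true in a neighborhood of $x_0$. Lemmas~\ref{lem:super} and~\ref{lem:cover} give $\cG(\mu^\eps,A)\le\int_Ae_\eps\dd x$. Let $\eps\to0$ and use (G1).\qed
\end{proof}

\subsubsection{Smoothing}
Let $\mu\in\cY$ and $E\in\cE_L(\mu,A)$, and put $\nu:=(E,\mu)$. Assume that the measure $\Lambda(C):=\int_{C\times\Gamma}h_0(t,\mathrm d\nu)$ on $A$ is finite. By Lemma~\ref{lem:cover}, part (a) follows once we show that
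\begin{equation}\label{eq:goal}
\cG(\mu,A')\le\Lambda(\overline{A'})\qquad\text{for }A'\Subset A.
\end{equation}

For $\theta\in(0,1)$, choose $0<\delta<\min\{1-\theta,\dist(A',\partial A)\}$ such that the open convex set $D:=\theta\Gamma+B_{2\delta}$ is compactly contained in $\inte\Gamma$. Let $\beta\in C_c^\infty(\inte\Gamma)$ be a probability density that is positive on $D$. We apply three operations, ignoring $J$ and $H$ unless $k=2$.
\begin{enumerate}
\item Replace $(\mu,E,J,H)$ by the push-forward of $(\mu,\theta E,\theta J,\theta^2H)$ under the map $\Theta(x,z):=(x,\theta z)$.
\item Convolve with a radial mollifier $\kappa$ of radius $\delta$ on $\R^{d+s}$.
\item Multiply by $\theta$ and add $(1-\theta)(\beta(z)\dd x\dd z,0,0,0)$.
\end{enumerate}
Each operation preserves the constraints of Definition~\ref{def:E} near $\overline{A'}$. We obtain smooth densities $(p,E',J',H')$ that satisfy them pointwise. For each $x$, the function $p(x,\cdot)$ is a probability density that is positive on $D$. The functions $\nabla_xp,E',J',H'$ vanish for $z$ outside a compact subset of $D$. All quotients by $p$ below are defined to be zero for $z\notin D$.

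Put $v:=E'/p$ and $e(x):=\int f(x,z,v(x,z))\,p(x,z)\dd z$, which is continuous on $\overline{A'}$. We can write $(E',p)=\theta^2\kappa*\Theta_\#\nu+(0,p')$, where $p'\ge0$ and $\int p'\dd z=1-\theta^2$. By \eqref{eq:serrin},
\[
h_0(t,\xi,\lambda)\le h_0(t',\xi,\lambda)+\omega(|t-t'|)\big(\lambda+h_0(t',\xi,\lambda)\big)\qquad(\lambda\ge0).
\]
Sublinearity of $h_0(t,\cdot)$ and Jensen's inequality therefore give
\[
\int_{A'}e\dd x\le\Lambda(A'+B_\delta)+\omega\big(\delta+(1-\theta)\operatorname{diam}\Gamma\big)\big(|A|+\Lambda(A)\big)+(1-\theta^2)|A|f_0 .
\]
As $\theta\to1$, the right-hand side tends to $\Lambda(\overline{A'})$.

Let $\mu^\theta_x:=p(x,z)\dd z$ for $x\in A'$ and $\mu^\theta_x:=\mu_x$ otherwise. Then $\mu^\theta\to\mu$ in $\cY$. Thus \eqref{eq:goal} follows from Proposition~\ref{prop:local} and (G1), provided that $\mu^\theta$ and $e$ satisfy \eqref{eq:osc} on $A'$.

We check this for each order. Translate so that $x_0=0$. Write $p_0:=p(0,\cdot)$, and regard $v,E',J',H'$ as functions of $z$ by evaluating them at $x=0$. Let $Z$ have density $p_0$. Let $X$ be an $s\times d$ matrix of independent uniform signs, independent of $Z$. The operator $\Sol$ is now taken on $D$. Since $e(0)=\Ex f(0,Z,v(Z))$, it suffices to find osculating polynomials with $P(0)=Z$ for which $LP$ is uniformly as close to $v(Z)$ as we wish.

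\subsubsection{First-Order Case}
Take $P(x):=Z+v(Z)x$. Then $LP=v(Z)$, and osculation is equation \eqref{eq:ce1} at $x=0$.

\subsubsection{Second-Order Case}
Complete $a^1,\dots,a^N$ to a basis of the symmetric matrices. For $l>N$, the function $-a^l:\nabla_x^2p(0,\cdot)+\ddiv_z^2\sum_{i,j}a^l_{ij}H'_{ij}$ lies in $C_c^\infty(D)$ and has zero integral. Let $E'_l$ be its image under $\Sol$. Then \eqref{eq:ce2} holds at $x=0$ for the whole basis. Define $q_{ij}=q_{ji}$ with values in $\R^s$ by $\sum_{i,j}a^l_{ij}q_{ij}=E'_l/p_0$ for all $l$.

By \eqref{eq:psd}, the Schur complement $C:=H'/p_0-J'J'^\top/p_0^2$ is positive semidefinite. Viewing $X$ as a vector in $\R^{ds}$, put
\[
\Xi:=\frac{J'(Z)}{p_0(Z)}+C(Z)^{1/2}X,\qquad P(x):=Z+\sum_i\Xi_ix_i+\frac12\sum_{i,j}q_{ij}(Z)x_ix_j .
\]
The coefficients are bounded, and $LP=v(Z)$. Given $Z$, the vector $\Xi$ has mean $J'/p_0$ and second moment $H'/p_0$. Hence, at $x=0$,
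\begin{align*}
\partial_{x_i}\Ex\,\psi(P(x))&=\int\nabla\psi\cdot J'_i\dd z,\\
a^l:\nabla_x^2\,\Ex\,\psi(P(x))&=\int\nabla\psi\cdot E'_l+\sum\nolimits_{i,j}a^l_{ij}\nabla^2\psi:H'_{ij}\dd z .
\end{align*}
By \eqref{eq:ce1} and \eqref{eq:ce2}, these are the corresponding derivatives of $\int\psi(z)p(x,z)\dd z$. So $P$ osculates.

\subsubsection{Higher-Order Case}
Let $k\ge3$. We first build osculating polynomials without regard to $v$. We then correct their leading part, and compensate for the correction by correlating the terms of degrees $1$ and $k-1$. Let $\mathcal H_j$ be the space of $\R^s$-valued homogeneous polynomials of degree $j$ in $x$ with coefficients in $C_c^\infty(D)$. The operator $\Sol$ acts on polynomials coefficient by coefficient.

Given $\zeta\in C_c^\infty(D)$ and $\tau\in\R$, we choose $q_j^\tau\in\mathcal H_j$ recursively so that
\[
P^\tau(x):=Z+\tau\zeta(Z)Xx+\sum_{j=1}^kq_j^\tau(x,Z)
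\]
osculates. After integration by parts in $z$, the Taylor term of degree $j\ge1$ of $\Ex\,\psi(P^\tau(x))-\int\psi(z)p(x,z)\dd z$ has the form
\[
\int\nabla\psi\cdot q_j^\tau\,p_0\dd z+\int\psi\,r_j\dd z .
\]
Here $r_j$ is a homogeneous polynomial in $x$ with coefficients in $C_c^\infty(D)$. It is determined by $p$, $\tau\zeta$ and $q^\tau_1,\dots,q^\tau_{j-1}$. Taking $\psi=1$ shows that $\int r_j\dd z=0$. The choice $q^\tau_j:=\Sol r_j/p_0$ makes the term vanish. By construction, $q_j^\tau$ depends polynomially on $\tau$, and $q_j^0$ does not depend on $\zeta$.

For $\tau=0$ and linear $\psi$, osculation says that $\int q_k^0p_0\dd z$ is the Taylor term of degree $k$ of the barycenter of $\mu^\theta$. By \eqref{eq:bary},
\[
\int(v-Lq_k^0)\,p_0\dd z=0.
\]
The operator $L$ maps the homogeneous polynomials of degree $k$ onto $\R^m$. Applying a fixed linear right inverse, we get $w\in\mathcal H_k$ with $Lw=v-Lq_k^0$ and $\int wp_0\dd z=0$. Let $W^{ab}$ be the $a$-th component of $\Sol(w^bp_0)$, so that $\sum_a\partial_{z_a}W^{ab}=w^bp_0$.

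As $W$ does not depend on $\zeta$, we may now choose $\zeta$ equal to $1$ on the supports of its coefficients. For $\tau\ne0$, define
\[
y^b(x):=\frac1{k\,p_0(Z)}\sum_{a,i}X_{ai}\,\partial_{x_i}W^{ab}(x,Z),\qquad P(x):=P^\tau(x)+w(x,Z)+\frac{y(x)}\tau .
\]
The polynomial $y$ is homogeneous of degree $k-1$. Since $2(k-1)\ge k+1$,
\begin{multline*}
\psi(P)-\psi(P^\tau)=\nabla\psi(Z)\cdot\Big(w+\frac y\tau\Big)\\
+\nabla^2\psi(Z):\Big((q_1^\tau+\tau\zeta Xx)\otimes\frac y\tau\Big)+O(|x|^{k+1}).
\end{multline*}
Given $Z$, the polynomial $y$ has mean zero. By Euler's identity for homogeneous functions, $\zeta\,(Xx)\otimes y$ has conditional mean $W/p_0$. The two explicit terms therefore have total expectation
\[
\int\nabla\psi\cdot w\,p_0\dd z+\int\nabla^2\psi:W\dd z=0.
\]
So $P$ osculates for every $\tau\ne0$. Finally, $P(0)=Z$, and $LP=v(Z)+L(q_k^\tau-q_k^0)(Z)$ tends to $v(Z)$ uniformly as $\tau\to0$. This completes the proof of (a).

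\subsubsection{Compactness and Conclusion of the Proof}

\begin{lemma}\label{lem:compact}
Let $A_n$ increase to $A$, let $\mu^n\to\mu$, and let $E^n\in\cE_L(\mu^n,A_n)$ have bounded total variations. Then a subsequence of $E^n$ converges weakly$^*$ to an element of $\cE_L(\mu,A)$.
\end{lemma}
\begin{proof}
As $\Gamma$ is compact, all constraints pass to local weak$^*$ limits. It remains to bound $J^n$ and $H^n$ locally in case (L2). Let $0\le\chi\in C_c^\infty(A)$. For large $n$, test \eqref{eq:ce2} for $a^1=I$ with $\chi(x)|z|^2/2$. This gives
\[
\int\chi\dd(\tr H^n)=\frac12\int|z|^2\Delta\chi\dd\mu^n-\int\chi\,z\cdot\mathrm dE^n_1 .
\]
So $\tr M^n$ is locally bounded, and by \eqref{eq:psd} so are all entries of $M^n$.\qed
\end{proof}

For (b), it suffices by (a) to show that $\cF_f$ is a sublifting with the stated properties. Coercivity gives
\begin{equation}\label{eq:coer}
h_0(t,\xi,\lambda)\ge c|\xi|-C\lambda,
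\end{equation}
so a bound on the energy bounds the total variation of $E$. The functional $\BB_f$ is convex and weakly$^*$ lower semicontinuous, being a supremum of continuous linear functionals. Lemma~\ref{lem:compact} thus yields attainment, lower semicontinuity in $\mu$, and inner regularity. Convexity in $\mu$ and monotonicity in $A$ are immediate.

For (G3), let $u\in C^k(A,\Gamma)$ have finite energy. Put
\[
E=(Lu)\delta_u,\qquad J_i=(\partial_iu)\delta_u,\qquad H_{ij}=(\partial_iu\otimes\partial_ju)\delta_u .
\]
The chain rule gives the required equations for test functions $\chi(x)\psi(z)$, and hence for all test functions. The density of $M$ is $(1,\nabla u)\otimes(1,\nabla u)\succeq0$. So $E\in\cE_L(\delta_u,A)$, and its cost is $F(u,A)$.

For (G2), let $A=\bigcup_iA_i$ and let $E^i\in\cE_L(\mu,A_i)$ be minimizers with summable costs. Take a smooth, locally finite partition of unity $(\chi_i)$ on $A$ subordinate to $(A_i)$, and put $(E,J,H):=\sum_i\chi_i(x)(E^i,J^i,H^i)$. The constraints contain no $x$-derivatives of $E$, $J$ or $H$, so they hold on $A$. The measure $E$ is finite by \eqref{eq:coer}. By sublinearity, its cost is at most the sum of the costs. This proves (b).

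In (c), the inequality ``$\le$'' follows from (a) and $\BB_g\le\BB_f$. Conversely, assume that the supremum $S$ is finite. Let $(\phi_i)$ be a dense sequence in $\cK_f$ and set
\[
g_n(t,\xi):=\max\big\{0,\ c|\xi|-C,\ \langle\phi_1(t),(\xi,1)\rangle,\dots,\langle\phi_n(t),(\xi,1)\rangle\big\}\le f(t,\xi).
\]
Each $g_n$ is coercive. It is regular because the $\phi_i$ are bounded and uniformly continuous, and $1+|\xi|$ is at most a constant times $1+g_n$. By (b), there are $E^n\in\cE_L(\mu,\Omega)$ with $\BB_{g_n}(E^n,\mu)\le S$. By \eqref{eq:coer} and Lemma~\ref{lem:compact}, they have a limit point $E\in\cE_L(\mu,\Omega)$. Since $\phi_i\in\cK_{g_n}$ for $n\ge i$, we get $\langle(E,\mu),\phi_i\rangle\le S$ for all $i$. Hence $\BB_f(E,\mu)\le S$, and Theorem~\ref{thm:rep} completes the proof.\qed

\subsection{Connections to Existing Lifting Models}

\subsubsection{Agreement on Graphs}
Definition~\ref{def:sub} asks only for an inequality on graph measures. Equality holds for superlinear integrands and for all integrands $\rho+\eta$, including those of linear growth.

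\begin{corollary}\label{cor:graph}
Let $f$ be regular and coercive, with $f^\infty(x,z,\xi)$ independent of $z$. Then $\cT_f(\delta_u,\Omega)=F(u,\Omega)$ for all $u\in C^k(\Omega,\Gamma)$.
\end{corollary}
\begin{proof}
The inequality ``$\le$'' was shown above. Let $E\in\cE_L(\delta_u,\Omega)$ and $\nu=(E,\delta_u)$. Off the graph of $u$, the last component of $\nu$ vanishes. We may therefore replace $h_0(x,z,\cdot)$ by $h_0(x,u(x),\cdot)$ in the cost of $\nu$. By Jensen's inequality on the fibers of $\pi$, the cost is then at least $\int_\Omega h_0(x,u(x),\mathrm d\pi_\#\nu)$. This equals $F(u,\Omega)$ by \eqref{eq:bary}.\qed
\end{proof}

\subsubsection{Hessian and Laplacian Liftings \cite{vhbl}}
These models impose \eqref{eq:ce2} with $H$ symmetric or positive semidefinite, respectively, and omit $J$. This allows mass to pass between distant labels at no cost.

\begin{proposition}\label{prop:gap}
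Let $\Omega=(0,1)$, $\Gamma=[0,1]$ and $Lu=u''$. There are uniformly continuous data terms $\rho_n\ge0$ with the following property for $f_n=\rho_n+|\xi|^2$. The infima over $\cY$ of both second-order liftings of~\cite{vhbl} tend to $0$, whereas $\min_{\cY}\cT_{f_n}(\cdot,\Omega)\to\infty$.
\end{proposition}
\begin{proof}
Let $b_n$ be a continuous probability density supported in $[0,n^{-2}]$, and set
\[
\rho_n(x,z):=n\big(z(1-z)+z\,b_n(x)+(1-z)\,b_n(1-x)\big).
\]
The measure $\mu_x=(1-x)\delta_0+x\delta_1$ solves \eqref{eq:ce2} with $E=H=0$. Its cost in both models is $\int\rho_n\dd\mu\le2/n$.

Suppose that $\cT_{f_n}(\mu^n,\Omega)=\int\rho_n\dd\mu^n+\cF_{|\xi|^2}(\mu^n,\Omega)$ stays bounded along a subsequence. We may assume that $\mu^n\to\mu$. By \eqref{eq:bary} and Jensen's inequality, the barycenters are bounded in $W^{2,2}(0,1)$, so they converge uniformly. The bound on the data terms forces $\bar\mu(0)=0$ and $\bar\mu(1)=1$. It also forces $\mu$ to be concentrated on $z\in\{0,1\}$.

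By lower semicontinuity, $\cE_L(\mu,\Omega)$ is nonempty. Condition \eqref{eq:psd} implies $J\ll\mu$. The function $\psi(z)=3z^2-2z^3$ satisfies $\psi(z)=z$ and $\psi'(z)=0$ on $\{0,1\}$. Testing \eqref{eq:ce1} with $\chi(x)\psi(z)$ therefore gives $\bar\mu'=0$, a contradiction.\qed
\end{proof}

\subsubsection{Regularizers of Higher Order}
For $k\ge3$, no sublifting can improve on regularizing the barycenter.

\begin{corollary}
Let $L$ be as in \textup{(L3)} and let $f=\rho+\eta$ be regular and coercive, with $\rho,\eta\ge0$. If $L\bar\mu$ is a finite measure on $A$, with Lebesgue decomposition $g\dd x+\sigma$, then
\[
\cT_f(\mu,A)=\int_{A\times\Gamma}\rho\dd\mu+\int_A\eta(g)\dd x+\int_A\eta^\infty(\mathrm d\sigma).
\]
Otherwise $\cT_f(\mu,A)=\infty$.
\end{corollary}
\begin{proof}
The lower bound and the last claim follow from \eqref{eq:bary} and Jensen's inequality. The measure $E=g(x)\mu+\sigma\otimes\delta_0$ attains the bound.\qed
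\end{proof}

\section{Unbounded Range}\label{sec:unbounded}

Lavenant's question concerns the range $\R^s$ and the narrow topology on measures over $\Omega\times\R^s$. Definition~\ref{def:sub} applies to this setting without change. At first order the envelope is then the Benamou-Brenier lifting~\cite{lav}. At higher order it degenerates, because a small amount of mass carried by steep affine maps makes \eqref{eq:psd} ineffective.

\begin{theorem}\label{thm:collapse}
Let $\Gamma=\R^s$, let $L$ be as in \textup{(L2)} or \textup{(L3)}, and let $f(t,\xi)=\eta(\xi)$ with $\eta:\R^m\to[0,\infty)$ convex. Then
\[
\cT_f(\mu,A)=|A|\inf\eta\qquad\text{for all }\mu\text{ and }A.
\]
In particular, no sublifting agrees with $F$ on all smooth graphs unless $\eta$ is constant.
\end{theorem}
\begin{proof}
The right-hand side is a sublifting. Let $\cG$ be any other. Given $\xi_0\in\R^m$, choose a polynomial $q$ with $Lq=\xi_0$. Composing $\cG$ with the push-forward under $(x,z)\mapsto(x,z+q(x))$ gives a sublifting for $\eta(\cdot+\xi_0)$. So it suffices to prove that $\cG(\mu,A)\le|A|\eta(0)$.

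Suppose that $\mu$ has bounded support and $0\in\cE_L(\mu,\Omega)$, with respect to a large cube as the range. Then the inequality follows from Theorem~\ref{thm:main}(a), applied to the restriction of $\cG$ to that range. By (G1), it remains to show that such measures are dense.

By truncation and mollification, we may start from $\mu_x=p(x,z)\dd z$, where $p$ is smooth on $\R^d\times\R^s$ and has bounded support in $z$. Let $\kappa\in C_c^\infty(\R^s)$ be an even probability density. Replacing $p$ by
\[
(1-\eps)\,p(x,z)+\eps\,\kappa\Big(z+\frac{1-\eps}\eps\,\bar\mu(x)\Big)
\]
changes $\mu$ by at most $2\eps|\Omega|$ in total variation and makes the barycenter vanish. So we may assume that $\bar\mu=0$. This settles case (L3).

In case (L2), let $D=(-r,r)^s$ compactly contain the support of $p$ in $z$, and take $\Sol$ on $D$. Put $J^0_i:=-\Sol\partial_{x_i}p$. Since
\[
\int\Sol\partial_{x_i}\partial_{x_j}p\dd z=-\partial_i\partial_j\bar\mu=0,
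\]
we may apply $\Sol$ again to each component of $\Sol\partial_{x_i}\partial_{x_j}p$. Let $H^0_{ij}$ be the symmetric part of the resulting matrix. Then $(p,J^0,H^0)$ solves \eqref{eq:ce1} and \eqref{eq:ce2} with $E=0$. The associated matrix $M^0$ is symmetric, is bounded on $\Omega\times D$, and vanishes for $z\notin D$. It need not be positive semidefinite.

To repair this, choose $\ell$ with $\Omega\subset[1-\ell,\ell-1]^d$. For $R\ge2r$, consider the random affine map
\[
u(x):=Z+\sigma R\,(x_i-Y)\,e_b .
\]
Here $Z\in D$, $Y\in[-\ell,\ell]$, $\sigma\in\{\pm1\}$, $i\in\{1,\dots,d\}$ and $b\in\{1,\dots,s\}$ are independent and uniform, and $e_b$ is a coordinate vector. Put
\[
M^R:=\Ex\big[(1,\nabla u)\otimes(1,\nabla u)\,\delta_u\big].
\]
This measure is positive semidefinite and has bounded support. Its blocks solve \eqref{eq:ce1} and \eqref{eq:ce2} with $E=0$.

Given $(\sigma,i,b)$, the variable $\sigma R(x_i-Y)$ is uniform on an interval of length $2\ell R$ that contains $[-2r,2r]$. Hence the conditional density of $u(x)$ at every $z\in D$ is $c_0/R$, where $c_0:=(2r)^{1-s}/(2\ell)$. Since $\nabla u=\sigma R\,e_b\otimes e_i$, the density of $M^R$ on $\Omega\times D$ is
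\[
\frac{c_0}R\begin{pmatrix}1&0\\0&\frac{R^2}{ds}I\end{pmatrix}.
\]

Let $M^D$ be the matrix belonging to the uniform distribution on $D$, constant in $x$, with $J=H=0$. For $\eps<1/2$, put
\[
M:=(1-2\eps)M^0+\eps M^D+\eps M^R .
\]
Outside $\Omega\times D$ we have $M=\eps M^R\succeq0$. On $\Omega\times D$, the upper left entry of its density is at least $\eps/|D|$. The off-diagonal block is bounded independently of $R$. The lower right block is at least $(\eps c_0R/(ds)-C)I$, with $C$ independent of $R$. By the Schur criterion, $M\succeq0$ for large $R$.

The upper left entry $\mu'$ of $M$ thus has bounded support and satisfies $0\in\cE_L(\mu',\Omega)$. It differs from $\mu$ by at most $4\eps|\Omega|$ in total variation, whatever the value of $R$. This proves the density.\qed
\end{proof}

\section{Conclusion}

The generalized Benamou-Brenier functional has an explicit integral representation for every nonnegative integrand. For regular coercive integrands and a compact convex range, the same integral represents the largest convex, lower semicontinuous and subadditive lifting, under a constraint that depends on the order of $L$. For the Hessian and the Laplacian, this yields a model that agrees with the original energy on graphs in the situations of Corollary~\ref{cor:graph}, improves on the earlier models, and cannot be improved within this class.

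Optimality here does not mean that the lifted and the original problem have the same minimum, which can already fail at first order~\cite{krz,klv}. For discontinuous integrands, Theorem~\ref{thm:main}(c) concerns the liftings obtained from regular minorants. Non-convex ranges and the discretization of \eqref{eq:psd} are not treated.

\begin{thebibliography}{99}

\bibitem{bgv} Benamou, J.D., Gallou\"et, T., Vialard, F.X.: Second order models for optimal transport and cubic splines on the Wasserstein space. arXiv:1801.04144 (2018)

\bibitem{bog} Bogovski\u{\i}, M.E.: Solution of the first boundary value problem for the equation of continuity of an incompressible medium. Soviet Math. Dokl. \textbf{20}, 1094--1098 (1979)

\bibitem{bsl} Bostelmann, J., Saier, S., Lellmann, J.: Young measures for sublabel-accurate lifting methods beyond TV regularization. arXiv:2612.34592 (2026)

\bibitem{bv} Bouchitt\'e, G., Valadier, M.: Integral representation of convex functionals on a space of measures. J. Funct. Anal. \textbf{80}, 398--420 (1988)

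\bibitem{brenier} Brenier, Y.: Extended Monge-Kantorovich theory. In: Optimal Transportation and Applications. Lecture Notes in Math., vol. 1813, pp. 91--121. Springer (2003)

\bibitem{brown} Brown, A.L.: Set valued mappings, continuous selections, and metric projections. J. Approx. Theory \textbf{57}, 48--68 (1989)

\bibitem{ccg} Chen, Y., Conforti, G., Georgiou, T.T.: Measure-valued spline curves: an optimal transport viewpoint. arXiv:1801.03186 (2018)

\bibitem{cm} Costabel, M., McIntosh, A.: On Bogovski\u{\i} and regularized Poincar\'e integral operators for de Rham complexes on Lipschitz domains. Math. Z. \textbf{265}, 297--320 (2010)

\bibitem{dls} De Lellis, C., Sz\'ekelyhidi, L.: On admissibility criteria for weak solutions of the Euler equations. Arch. Ration. Mech. Anal. \textbf{195}, 225--260 (2010)

\bibitem{jlo} Jiang, F., Luli, G.K., O'Neill, K.: Smooth selection for infinite sets. arXiv:2109.04905 (2021)

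\bibitem{kall} Kallenberg, O.: Foundations of Modern Probability, 2nd edn. Springer (2002)

\bibitem{krz} Korda, M., Rios-Zertuche, R.: The gap between a variational problem and its occupation measure relaxation. arXiv:2205.14132 (2022)

\bibitem{klv} Kroshnin, A., Lavenant, H., Vorotnikov, D.: Semilinear Neumann boundary value problems for measure-valued maps. arXiv:2609.31353 (2026)

\bibitem{lav} Lavenant, H.: Lifting functionals defined on maps to measure-valued maps via optimal transport. arXiv:2309.02260 (2023)

\bibitem{ll} Loewenhauser, B., Lellmann, J.: Functional lifting for variational problems with higher-order regularization. In: Imaging, Vision and Learning Based on Optimization and PDEs, pp. 101--120. Springer (2018)

\bibitem{moser} Moser, J.: On the volume elements on a manifold. Trans. Amer. Math. Soc. \textbf{120}, 286--294 (1965)

\bibitem{perk} Perkki\"o, A.P.: Conjugates of integral functionals on continuous functions. arXiv:1701.03745 (2017)

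\bibitem{pock} Pock, T., Cremers, D., Bischof, H., Chambolle, A.: Global solutions of variational models with convex regularization. SIAM J. Imaging Sci. \textbf{3}, 1122--1145 (2010)

\bibitem{rock} Rockafellar, R.T.: Integrals which are convex functionals, II. Pacific J. Math. \textbf{39}, 439--469 (1971)

\bibitem{serrin} Serrin, J.: On the definition and properties of certain variational integrals. Trans. Amer. Math. Soc. \textbf{101}, 139--167 (1961)

\bibitem{vhbl} Vogt, T., Haase, R., Bednarski, D., Lellmann, J.: On the connection between dynamical optimal transport and functional lifting. arXiv:2007.02587 (2020)

\bibitem{vl} Vogt, T., Lellmann, J.: Functional liftings of vectorial variational problems with Laplacian regularization. arXiv:1904.00898 (2019)

\end{thebibliography}

\end{document}
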